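\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,fullpage,algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}{Definition}

\title{How Much Data Does a Stochastic Proximal Sampler Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic proximal sampler (SPS) of Huang et al.\ samples from a finite-sum potential by calling the restricted Gaussian oracle of a random mini-batch. With log-Sobolev constant $\alpha$, condition number $\kappa$, gradient variance $\sigma^2$ and $A=\sigma^2/\alpha$, their analysis draws $\tilde{\mathcal O}(\kappa A\epsilon^{-2})$ components to reach total variation (TV) error $\epsilon$. We determine how far this can be reduced. Our main result is that, in high dimension, every algorithm built on the mini-batch oracle must use $\Omega(A\epsilon^{-1})$ distinct components, however it chooses batches, reuses them or processes the answers. This holds for Gaussian targets with bounded noise, on which a stochastic gradient method needs only polylogarithmically many in $1/\epsilon$. In Hellinger distance and under bounded variance, the lower bound rises to $\tilde\Omega(A\epsilon^{-2})$. SPS attains both bounds, up to logarithms, if it draws one mini-batch and keeps it. With a fresh batch at every iteration, an example shows that no schedule of step sizes and batch sizes avoids the factor $\kappa$: the optimal counts are $\tilde\Theta(\kappa A\epsilon^{-1})$ in TV and $\tilde\Theta(\kappa A\epsilon^{-2})$ in Hellinger distance.
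\end{abstract}

\section{Introduction}

Many tasks in statistics and machine learning call for a sample from a density $p_*\propto\exp(-f)$ on $\R^d$. The proximal sampler \cite{lst} produces one by alternating two stages:
\begin{itemize}[nosep,leftmargin=*]
\item Add Gaussian noise of variance $\eta$ to the current point $x$, obtaining $y$.
\item Draw the next point from the density proportional to $\exp(-f(x)-\|x-y\|^2/(2\eta))$.
\end{itemize}
The second stage is the restricted Gaussian oracle (RGO). The chain has no discretization bias, and it converges linearly under a log-Sobolev inequality (LSI) \cite{ccsw}.

When $f=\frac1n\sum_i f_i$ and $n$ is large, Huang, Zou, Ma, Dong and Zhang \cite{huang} replace $f$ in the second stage by a mini-batch average. Their stochastic proximal sampler (SPS) is modular: an inner sampler implements the mini-batch RGO, and the outer loop sees only the point that it returns. Write $A=\sigma^2/\alpha$ for the ratio of the gradient variance to the LSI constant, and $\kappa$ for the condition number. Their guarantee uses $\tilde{\mathcal O}(\kappa)$ independent batches of size $\tilde{\mathcal O}(A\epsilon^{-2})$.

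Later work suggests that much better rates might be possible. Chen, Chewi, Daskalakis and Rakhlin \cite{ccdr} showed that stochastic gradients allow a cost proportional to $1/\epsilon$ under bounded variance, and polylogarithmic in $1/\epsilon$ under bounded noise. Their method works with individual gradients inside the RGO. Can a better outer loop around the mini-batch RGO do the same? It could tune step sizes, reuse batches, extrapolate between batch sizes, or estimate the noise and correct for it.

In this paper we show that in high dimension it cannot, and we find the optimal amount of data for the framework. Our contributions are as follows.
\begin{itemize}[leftmargin=*]
\item We prove that every outer loop needs $\Omega(A\epsilon^{-1})$ distinct components for TV error $\epsilon$, even for Gaussian targets with bounded noise (Theorem~\ref{thm:tv}). If the step sizes sum to $\tilde{\mathcal O}(1/\alpha)$, as in SPS, dimension $\tilde{\mathcal O}(A/\epsilon)$ suffices. On these instances, the mini-batch RGO is exponentially weaker than the stochastic gradient oracle.
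\item We prove that every outer loop needs $\tilde\Omega(A\epsilon^{-2})$ components for Hellinger error $\epsilon$ (Theorem~\ref{thm:hel}). The proof in \cite{huang} controls Kullback--Leibler (KL) divergences, and hence Hellinger distance. For that guarantee its batch size is optimal.
\item We show that SPS with a single reused batch matches both bounds (Theorem~\ref{thm:up}). Independent batches cost a further factor $\tilde\Theta(\kappa)$ under the best possible schedule, already in one dimension (Theorem~\ref{thm:fresh}).
\end{itemize}

\section{Related Work}

This section reviews upper bounds, then lower bounds, and finally the origins of our techniques.

\noindent\textbf{Proximal Samplers.}
The proximal sampler is due to Lee, Shen and Tian \cite{lst}, and its rate under LSI to Chen, Chewi, Salim and Wibisono \cite{ccsw}. Implementations with $\tilde{\mathcal O}(\kappa\sqrt d)$ exact queries appear in \cite{ac,fyc}. The mini-batch version was introduced in \cite{huang}, with inner samplers based on stochastic gradient Langevin dynamics (SGLD) \cite{wt} and the Metropolis-adjusted Langevin algorithm (MALA). The sampler of \cite{ccdr} instead simulates the \emph{full} RGO from stochastic gradients. Table~\ref{tab} lists its rates.

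\noindent\textbf{Lower Bounds with Stochastic Gradients.}
Chatterji, Bartlett and Long \cite{cbl} gave oracle lower bounds for sampling with noisy gradients. The closest results to Theorem~\ref{thm:tv} are the $\Omega(A/\epsilon)$ bound of \cite{ccdr} and its sharp fixed-dimensional form by Ou and Wang \cite{ow}. These apply to all gradient algorithms, but need rare gradients of size proportional to $1/\epsilon$. Our oracle is weaker and our noise is bounded, so a different mechanism is required. Zhou and Suzuki \cite{zs} prove an $\Omega(\kappa)$ bound under LSI with exact gradients, and Johndrow, Pillai and Smith \cite{jps} study the limits of subsampling for Bayesian posteriors.

For specific algorithms, it is well known that mini-batch noise inflates the stationary variance of SGLD \cite{vzt}. Paulin and Whalley \cite{pw} show that spiked noise makes its Wasserstein bias on a Gaussian as large as the square root of the step size. Theorems~\ref{thm:tv} and~\ref{thm:hel} show that the analogous effects survive any redesign of the outer loop.

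\noindent\textbf{Origins of the Techniques.}
Hiding an instance behind a random rotation is standard in oracle complexity; see \cite{cdlln} for sampling. We combine this with the Stein--Tikhomirov method \cite{tik}, an integration by parts of van Trees type \cite{gl}, and the second moment method for mixtures \cite{is}. Our upper bound applies Jensen's inequality to the one-step KL estimate of \cite[Lemma B.3]{huang}. Lemma~\ref{lem:prod} is a version of the quantum union bound \cite{gao}.

\begin{table}[t]
\footnotesize\centering
\begin{tabular}{ccccc}
\toprule
Results & Algorithms & Noise & Metric & Components\\
\midrule
\cite{huang} & SPS, fresh batches & variance & TV & $\tilde{\mathcal O}(\kappa A\epsilon^{-2})$\\
\cite{ccdr} & gradient oracle & variance & TV & $\tilde{\mathcal O}(\kappa\sqrt d\,A\epsilon^{-1})$, $\ \Omega(A\epsilon^{-1})$\\
\cite{ccdr} & gradient oracle & bounded & TV & $\tilde{\mathcal O}(\kappa\sqrt d+A)$\\
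\midrule
Theorems \ref{thm:up}, \ref{thm:tv} & any outer loop & bounded or variance & TV & $\tilde\Theta(A\epsilon^{-1})$\\
Theorems \ref{thm:up}, \ref{thm:hel} & any outer loop & variance & Hellinger & $\tilde\Theta(A\epsilon^{-2})$\\
Theorems \ref{thm:up}, \ref{thm:fresh} & SPS, fresh batches & variance & TV & $\tilde\Theta(\kappa A\epsilon^{-1})$\\
Theorems \ref{thm:up}, \ref{thm:fresh} & SPS, fresh batches & variance & Hellinger & $\tilde\Theta(\kappa A\epsilon^{-2})$\\
\bottomrule
\end{tabular}
\caption{Comparison with earlier work, for $A\ge1$ and large $n$. The rows for arbitrary outer loops count distinct components and assume high dimension. The other rows count all draws. The theorems give the exact parameter ranges.}
\label{tab}
\end{table}

\section{Proposed Framework}

This section fixes the assumptions, defines the class of outer loops, and states the upper bound that the lower bounds will match.

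\subsection{Notations and Assumptions}

A mini-batch $\bb$ is a nonempty multiset of indices in $\{1,\dots,n\}$, and $f_\bb=|\bb|^{-1}\sum_{i\in\bb}f_i$. A \emph{uniform} batch is drawn uniformly, either with or without replacement. The Hellinger distance is defined by $\HH^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2$. The letters $c,C$ denote positive absolute constants, and a tilde hides logarithms of $\kappa,A,d,1/\epsilon$. An \emph{instance} is a finite sum satisfying the following conditions.
\begin{enumerate}[label=\textbf{[A\arabic*]},nosep]
\item (Component Smooth) Every $\nabla f_i$ is $L$-Lipschitz.
\item (Log-Sobolev Inequality) $\KL(p\|p_*)\le\frac1{2\alpha}\E_p\|\nabla\log(p/p_*)\|^2$ for all smooth densities $p$.
\item (Bounded Variance) $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.
\item (Location) $\|\nabla f(0)\|\le\sigma$.
\end{enumerate}
The first three are the assumptions of \cite{huang}. The last is a normalization, and a larger bound would only change a logarithm in Theorem~\ref{thm:up}. The noise is \emph{bounded} if $\|\nabla f_i-\nabla f\|\le\sigma$ everywhere for all $i$. Throughout, $\kappa=L/\alpha\ge1$ and $A=\sigma^2/\alpha\ge1$.

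\subsection{Stochastic Proximal Sampler}

Given $(\bb,y,\eta)$, the mini-batch RGO returns a new sample from
\[
R_\bb(x\mid y,\eta)\propto\exp\big(-f_\bb(x)-\|x-y\|^2/(2\eta)\big).
\]
Alg.~\ref{alg} is SPS, except that its batches may depend on one another. We call them \emph{fresh} if they are independent, which is the algorithm of \cite{huang}, and \emph{frozen} if they are all equal.

\begin{algorithm}[h]
\caption{Stochastic Proximal Sampler}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} an initial law $p_0$ and a deterministic schedule $(\eta_k,b_k)_{k<K}$ with $\eta_k\le1/(2L)$;
\STATE Draw uniform batches $\bb_k$ of sizes $b_k$, and independently draw $x_0\sim p_0$;
\FOR{$k=0$ to $K-1$}
\STATE Draw $y_k\sim\mathcal N(x_k,\eta_kI)$ and then $x_{k+1}\sim R_{\bb_k}(\cdot\mid y_k,\eta_k)$;
\ENDFOR
\STATE \textbf{Return:} $x_K$, whose law is denoted by $p_K$.
\end{algorithmic}
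\end{algorithm}

\begin{definition}
A \emph{black-box sampler} is a randomized algorithm that accesses the instance only through calls $(\bb_k,y_k,\eta_k)$ to the mini-batch RGO. Each call, the decision to stop, and the output are arbitrary measurable functions of its random seed and the earlier answers. The number of calls has a deterministic bound, which may be arbitrarily large. The sampler has \emph{horizon} $T\ge1$ if $\alpha\sum_k\eta_k\le T$ always. We write $N$ for the number of distinct indices in its batches.
\end{definition}

We take the oracle to be exact. If inner samplers implement the calls with KL errors $\delta_k$ as in \cite{huang}, the chain rule shows that the output moves by at most $(\frac12\sum_k\delta_k)^{1/2}$ in both TV and Hellinger distance. So all our results carry over, up to constants, when $\sum_k\delta_k\le2\epsilon^2$.

\begin{theorem}\label{thm:up}
Let $\tilde p_K$ be the output law of Alg.~\ref{alg} when every $f_{\bb_k}$ is replaced by $f$. For any joint law of the uniform batches,
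\begin{equation}\label{eq:minor}
p_K\ \ge\ \exp\Big(-\sigma^2\sum_{k<K}\frac{\eta_k}{b_k}\Big)\,\tilde p_K .
\end{equation}
In particular, let $\epsilon\le1/2$, $\Lambda=\log((4\kappa d+A)/\epsilon^2)$, $p_0=\mathcal N(0,I/L)$, $\eta_k=1/(2L)$ and $K=\lceil2\kappa\Lambda\rceil$. Then the horizon is $3\Lambda/2$, and
\[
\min_kb_k\ge3A\Lambda\epsilon^{-1}\ \Rightarrow\ \TV(p_K,p_*)\le\epsilon,
\qquad
\min_kb_k\ge3A\Lambda\epsilon^{-2}\ \Rightarrow\ \HH(p_K,p_*)\le\epsilon .
\]
\end{theorem}

By Eq.~\eqref{eq:minor}, the TV error due to mini-batching is at most $\sigma^2\sum_k\eta_k/b_k$. Up to a factor of two, this is the square of the corresponding term in \cite[Theorem 3.1]{huang}. For an inner sampler whose cost is proportional to the batch size, such as MALA, this saves a factor $1/\epsilon$. With a frozen batch, the whole run uses only $\tilde{\mathcal O}(A/\epsilon)$ components. All proofs are in Appendix~\ref{app:thm}.

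\section{Lower Bounds for SPS}

We first treat all black-box samplers, and then Alg.~\ref{alg} with fresh batches.

\subsection{Arbitrary Outer Loops}

The hard instances are indexed by a unit vector $v\in\R^d$ and by $\zeta\in\R^n$:
\begin{equation}\label{eq:fam}
f_i(x)=\frac\alpha2\|x\|^2-\zeta_i\ip vx,\qquad p_*=\mathcal N(\bar\zeta v/\alpha,\ I/\alpha),\qquad \bar\zeta=\frac1n\sum_i\zeta_i .
\end{equation}
They satisfy [A1] and [A2]. If $\zeta\in(0,\sigma]^n$, they also satisfy [A3] and [A4], with bounded noise. The oracle is defined for all $\eta>0$ on this family, and the next two theorems allow any step sizes within the horizon.

\begin{theorem}\label{thm:tv}
There are $c,C$ such that the following holds. Suppose that
\[
\epsilon\le c,\qquad n\ge A\epsilon^{-1},\qquad d\ge CAT(\epsilon^{-1}+\epsilon T).
\]
If a black-box sampler with horizon $T$ has TV error at most $\epsilon$ on every instance \eqref{eq:fam} with $\zeta\in(0,\sigma]^n$, then $\E N\ge cA\epsilon^{-1}$ on one of these instances.
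\end{theorem}

The idea of the proof is as follows, with $\alpha=1$. For any sampler, the normalized coordinate of the output along a random $v$ splits as $S+m$. Here $S$ is nearly standard Gaussian and nearly independent of $m$, while $m$ is a weighted sum of the $\zeta_i$ that were used. The term $S$ already has the full variance of the target, and the sampler cannot shrink it because it does not know $v$. Accuracy therefore forces the truncated variance of $m$ to be $\mathcal O(\epsilon)$. An information inequality shows that it is at least of order $\sigma^2/N$.

The theorem has three further consequences.
\begin{itemize}[leftmargin=*]
\item \emph{Separation from gradients.} On the same instances, the gradient $\nabla f_1(0)=-\zeta_1v$ reveals $v$. The remaining problem is one-dimensional, and \cite[Theorem 3.4]{ccdr} solves it with $A\,\mathrm{polylog}(A/\epsilon)$ stochastic gradients.
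\item \emph{Small data sets.} If $1/c\le n<A/\epsilon$, we may increase $\epsilon$ and decrease $\sigma$ until $A/\epsilon=n$. Thus a constant fraction of all the data is needed when $d\ge2CnT^2$.
\item \emph{Langevin steps.} The proof is unchanged if the sampler may also request the result of an SGLD step, $y-\eta\nabla f_\bb(y)+\sqrt{2\eta}Z$, where $Z$ is an unobserved standard Gaussian and $\eta$ counts towards the horizon. The same is true of the next theorem.
\end{itemize}

Under bounded variance alone, the stronger metric costs a second factor of $1/\epsilon$.

\begin{theorem}\label{thm:hel}
There are $c,C$ such that the following holds. Suppose that $\epsilon\le c$, $n\ge A\epsilon^{-4}$ and $d\ge CT^2A^4\epsilon^{-16}$. If a black-box sampler with horizon $T$ always satisfies
\[
N\le\frac{cA}{\epsilon^2\log(1/\epsilon)},
\]
then its Hellinger error exceeds $\epsilon$ on some finite sum \eqref{eq:fam} satisfying \textup{[A1]--[A4]}.
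\end{theorem}

On that instance the KL divergence between the output and the target exceeds $2\epsilon^2$ in both directions. Hence an analysis that passes through KL divergence and Pinsker's inequality cannot give a better power than $\epsilon^{-2}$, for any outer loop.

\subsection{Fresh Mini-Batches}

With fresh batches, Theorem~\ref{thm:up} draws $\tilde{\mathcal O}(\kappa)$ times as many components as with a frozen one. This loss is real.

\begin{theorem}\label{thm:fresh}
There are $c,C$ such that the following holds. Let $d\ge1$, $\epsilon\le1/256$ and $\ell=\log(\kappa A/\epsilon^2)$, and suppose that $\kappa\ge C\ell^5$ and $n\ge\kappa A\epsilon^{-4}$. Fix any initial law and any schedule for Alg.~\ref{alg} with fresh batches, and let $W=\sum_kb_k$.
\begin{itemize}[nosep,leftmargin=*]
\item If $\TV(p_K,p_*)\le\epsilon$ on every instance, then $W\ge c\,\kappa A\epsilon^{-1}\ell^{-8}$.
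\item If $\HH(p_K,p_*)\le\epsilon$ on every instance, then $W\ge c\,\kappa A\epsilon^{-2}\ell^{-8}$.
\end{itemize}
\end{theorem}

The example has a well of negligible mass at distance $\tilde{\mathcal O}(L^{-1/2})$ from the main mode. Leaving the well takes time $\tilde\Omega(1/\alpha)$. A single outlying component in one batch throws the particle into it, so the risk accumulates over $\tilde\Omega(\kappa)$ iterations. Any implementation that reads its whole batch at each iteration, as SPS-MALA does, makes at least $W$ component evaluations.

\section{Conclusion}

We have determined, up to logarithms, how much data the stochastic proximal framework needs. In TV distance the count $\kappa A\epsilon^{-2}$ can be lowered to $\kappa A\epsilon^{-1}$ by a sharper analysis and to $A\epsilon^{-1}$ by freezing the batch. In high dimension no outer loop can lower it further, even with bounded noise. In Hellinger distance only the factor $\kappa$ can be removed. These lower bounds do not cover algorithms that inspect exact component gradients, and they do not address the cost of one inner call. We do not claim that the dimension requirements are optimal.

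\appendix

\section{Additional Notations in Appendix}\label{app:not}

This section sets up the proofs of Theorems~\ref{thm:tv} and~\ref{thm:hel}. Rescale space so that $\alpha=1$ and $\sigma^2=A$, and put $D=d-1$.

\paragraph{Observations.}
Let $w_k\in\R^n$ be the empirical distribution of $\bb_k$, and let $h_k=\eta_k/(1+\eta_k)$. On the family \eqref{eq:fam}, call $k$ returns $y_k/(1+\eta_k)+\sqrt{h_k}\,g_k$, where
\begin{equation}\label{eq:obs}
g_k=a_kv+Z_k,\qquad a_k=\sqrt{h_k}\,\ip{w_k}\zeta,\qquad \sum_kh_k\le T,
\end{equation}
and the $Z_k$ are independent standard Gaussians. We use only this description. It also covers an SGLD step, for which $h_k=\eta_k/2$. After the sampler stops, we pad with $h_k=0$ and $w_k=0$ so that the number of observations is fixed.

The transcript $\omega$ consists of the seed and all the $g_k$. It determines the $h_k$, the $w_k$, the set $\mathcal I$ of used indices, and the output $X$. Let $\PP_0$ be its law when $\zeta=0$. Its law under $(v,\zeta)$ has density
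\[
\mathcal L=\exp\big(\ip Bv-E/2\big),\qquad B=\sum_ka_kg_k,\qquad E=\sum_ka_k^2,
\]
with respect to $\PP_0$. For fixed $\omega$, neither $B$ nor $E$ depends on $v$. The vector $B$ is linear in $(\zeta_i)_{i\in\mathcal I}$, and $E$ is a quadratic form in these variables.

\paragraph{Statistics.}
Let $\hat x=X/\|X\|$, or a fixed unit vector if $X=0$. Define
\begin{gather*}
Q=\ip Bv,\qquad P=B-Qv,\qquad \Xi=\|P\|^2-DE,\\
U=\sqrt D\,\ip{\hat x}v,\qquad m=\ip P{\hat x}/\sqrt D,\qquad S=U-m .
\end{gather*}
We always take $v$ uniform on the unit sphere and regard these as functions of $(\omega,v,\zeta)$. All derivatives are taken with $\omega$ fixed.

\paragraph{Integration by parts.}
Let $\partial_u$ be the derivative in $v$ along the tangent field $u-\ip uvv$, whose divergence on the sphere is $-D\ip uv$. We have $\partial_u\log\mathcal L=\ip Pu$. So if $u$ depends only on $(\omega,\zeta)$, integrating by parts over $v$ and then integrating against $\PP_0$ gives
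\begin{equation}\label{eq:ibp}
\E[\partial_uF]=\E\big[(D\ip uv-\ip Pu)F\big].
\end{equation}
In every use below, $F$ is $C^1$ and all terms are bounded by polynomials in the $\|g_k\|$, which justifies Fubini's theorem. Write $\partial=\partial_u$ for $u=\hat x/\sqrt D$. Then
\begin{equation}\label{eq:stein}
\E[\partial F]=\E[SF].
\end{equation}
Since $\partial U=1-U^2/D$, $\partial Q=m$ and $m=\ip B{\hat x}/\sqrt D-QU/D$, we have
\begin{equation}\label{eq:der}
\partial m=-\frac{mU+Q(1-U^2/D)}D,\qquad
\partial S=1-\frac{SU-Q(1-U^2/D)}D .
\end{equation}

\section{Lemmas for Black-Box Samplers}

In this section $\zeta$ is fixed, and $\Gamma$ is any number with $\max\{1,T\|\zeta\|_\infty^2\}\le\Gamma\le D$. In particular, $E\le\Gamma$.

\begin{lemma}[moments]\label{lem:mom}
We have $\E Q^2\le4\Gamma^2$, $\E\Xi^2\le18D\Gamma^2$, $\E U^2\le4\Gamma$, $\E S^2\le3$, and
\[
\E|\partial S-1|+\E|\partial m|\le C\Gamma/D .
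\]
\end{lemma}
\begin{proof}
Condition on $v$ for the first two bounds. The $a_k$ are predictable, so $Q-E=\sum_ka_k\ip{Z_k}v$ has second moment at most $\Gamma$. This bounds $\E Q^2$.

Let $Z_k^\perp$ be the part of $Z_k$ orthogonal to $v$. The martingale $P_k=\sum_{j\le k}a_jZ_j^\perp$ ends at $P$, and Doob's inequality gives $\E\max_k\|P_k\|^2\le4D\Gamma$. The variable $\Xi$ is the sum of the martingale differences $2a_k\ip{P_{k-1}}{Z_k^\perp}+a_k^2(\|Z_k^\perp\|^2-D)$. Hence
\[
\E\Xi^2=\E\sum_k\big(4a_k^2\|P_{k-1}\|^2+2Da_k^4\big)\le18D\Gamma^2 .
\]

If $\omega\sim\PP_0$ is independent of $v$, the even moments of $U$ are at most those of a standard Gaussian, so $e^{U^2/4}$ has mean at most $\sqrt2$. The KL divergence of the true law of $(\omega,v)$ from this product law is $\E[Q-E/2]\le\Gamma/2$. The Donsker--Varadhan inequality gives $\E U^2/4\le\Gamma/2+\log\sqrt2\le\Gamma$.

Eq.~\eqref{eq:stein} with $F=U$ gives $\E[SU]=\E[1-U^2/D]\ge0$. With $F=S$ it then gives $\E S^2\le1+\E|Q|/D\le3$. Thus $\E m^2\le14\Gamma$, and the last claim follows from Eq.~\eqref{eq:der} and Cauchy--Schwarz.
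\end{proof}

\begin{lemma}[decoupling]\label{lem:dec}
For $t\in[0,1]$, and for every $C^1$ function $\psi\colon\R\to[0,1]$ with $|\psi'|\le1$,
\begin{gather}
\big|\E e^{\mathrm itU}-e^{-t^2/2}\,\E e^{\mathrm itm}\big|\le C\Gamma/D,\label{eq:cf}\\
\E\big[\psi(m)\mathbf 1\{|S|<3\}\big]\ge\tfrac12\E\psi(m)-C\Gamma/D.\label{eq:tail}
\end{gather}
\end{lemma}
\begin{proof}
Let $\phi(s)=\E e^{\mathrm i(sS+tm)}$ for $s\in[0,1]$. By Eq.~\eqref{eq:stein},
\[
\phi'(s)=-\E\big[(s\,\partial S+t\,\partial m)\,e^{\mathrm i(sS+tm)}\big].
\]
Lemma~\ref{lem:mom} gives $|\phi'(s)+s\phi(s)|\le C\Gamma/D$. Integrating the derivative of $e^{s^2/2}\phi(s)$ from $0$ to $t$ proves Eq.~\eqref{eq:cf}.

Next, Eq.~\eqref{eq:stein} with $F=\tanh(S)\psi(m)$ gives $\E[S\tanh(S)\psi(m)]\le\E\psi(m)+C\Gamma/D$. Since $S\tanh S\ge2\cdot\mathbf 1\{|S|\ge3\}$, Eq.~\eqref{eq:tail} follows.
\end{proof}

\begin{lemma}[accuracy forces concentration]\label{lem:conc}
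There is a $3$-Lipschitz function $\vartheta$ on $[0,\sqrt D]$, depending only on $d$ and satisfying $\mu/3\le\vartheta(\mu)\le\mu$, with the following property. If $\bar\zeta\ge0$ and the sampler has TV error at most $\epsilon$ on $(v,\zeta)$ for every $v$, then
\[
\E\min\{(m-\vartheta(\bar\zeta))^2,1\}\le C(\epsilon+\Gamma/D).
\]
\end{lemma}
\begin{proof}
Let $\mu=\bar\zeta$, so that $\mu^2\le\Gamma\le D$. An exact sampler also has the form \eqref{eq:obs}: it makes one observation $g=\mu v+Z$, with $h=1$ and $w$ uniform, and outputs $g$. Call its statistics $U_*$ and $m_*$. Then
\[
m_*=\mu\,G(g)/\sqrt D,\qquad G(g)=\|g^\perp\|^2/\|g\| .
\]
The function $G$ is $2$-Lipschitz, because it equals $r\sin^2\varphi$ in polar coordinates around $v$. Define $\vartheta(\mu)=\E m_*$. The Gaussian Poincar\'e inequality gives $\mathrm{Var}(m_*)\le4\Gamma/D$. Also,
\[
\sqrt D\ \ge\ \E\|g^\perp\|\ \ge\ \E G(g)\ \ge\ \frac{(\E\|g^\perp\|)^2}{\E\|g\|}\ \ge\ \frac{2D/\pi}{\sqrt{3D}}\ \ge\ \frac{\sqrt D}3 .
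\]
This proves the bounds on $\vartheta$. Its Lipschitz constant is at most $\sup_\mu(1+2\mu/\sqrt D)=3$.

Accuracy gives $|\E e^{\mathrm itU}-\E e^{\mathrm itU_*}|\le2\epsilon$. Applying Eq.~\eqref{eq:cf} to both samplers, we obtain for $t\in[0,1]$
\[
\E[1-\cos t(m-\vartheta(\mu))]\le\E[1-\cos t(m_*-\vartheta(\mu))]+C(\epsilon+\Gamma/D).
\]
The first term on the right is at most $2\Gamma/D$. It remains to integrate over $t$ and use $1-\frac{\sin x}x\ge c\min\{x^2,1\}$.
\end{proof}

\begin{lemma}[linearization]\label{lem:lin}
Define $r=D^{-1/2}\sum_k\sqrt{h_k}\,\ip{g_k}{\hat x}\,w_k\in\R^n$. It depends only on $\omega$ and is supported on $\mathcal I$. If $\Gamma^2\le D$, then for every $1$-Lipschitz $\psi\colon\R\to[0,1]$,
\[
\big|\E\psi(m)-\E_0\psi(\ip r\zeta)\big|\le C(\Gamma^2/D)^{1/4}.
\]
\end{lemma}
\begin{proof}
We have $\ip r\zeta-m=QU/D$, whose mean absolute value is at most $4\Gamma^{3/2}/D$. It remains to compare the marginal law of $\omega$ with $\PP_0$. For independent uniform $v,v'$,
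\[
\mathcal L_v\mathcal L_{v'}=\exp\big(\ip B{v+v'}-E\|v+v'\|^2/2\big)\cdot\exp\big(E\ip v{v'}\big).
\]
The first factor has mean one under $\PP_0$. So the $\chi^2$ divergence is at most $\E e^{\Gamma|\ip v{v'}|}-1$. By convexity, this is at most $(\Gamma/\sqrt D)\,\E e^{\sqrt D|\ip v{v'}|}\le C\Gamma/\sqrt D$. The TV distance is at most the square root of this bound.
\end{proof}

\section{Theorems for Different Outer Loops}\label{app:thm}

\subsection{Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Fix $y$, a step size $\eta\le1/(2L)$ and a batch size $b$. Let $R$ be the RGO of $f$. Since $\E_\bb f_\bb=f$, the quantity $\E_\bb\log(R_\bb(x)/R(x))$ does not depend on $x$. It therefore equals its average under $R$. The potential of $R_\bb$ is $1/(2\eta)$-strongly convex, so Lemma~\ref{lem:std}(i) and [A3] give
\[
\E_\bb\log\frac{R_\bb(x\mid y,\eta)}{R(x\mid y,\eta)}
=-\E_\bb\KL(R\|R_\bb)
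\ge-\eta\,\E_\bb\E_R\|\nabla f_\bb-\nabla f\|^2
\ge-\frac{\eta\sigma^2}b .
\]
At a fixed trajectory, the density of the mini-batch path law with respect to the full-batch path law is
\[
\E_{\bb_0,\dots,\bb_{K-1}}\prod_k\frac{R_{\bb_k}(x_{k+1}\mid y_k,\eta_k)}{R(x_{k+1}\mid y_k,\eta_k)} .
\]
By Jensen's inequality this is at least $e^{-s}$, where $s=\sigma^2\sum_k\eta_k/b_k$. Only the marginal laws of the batches enter. Integrating out everything except $x_K$ proves Eq.~\eqref{eq:minor}. It follows that $\TV(p_K,\tilde p_K)\le s$ and $\HH^2(p_K,\tilde p_K)\le1-e^{-s/2}\le s/2$.

For the stated parameters, [A1], [A2] and [A4] give
\[
\KL(p_0\|p_*)\le\frac1{2\alpha}\E_{p_0}(2L\|x\|+\sigma)^2\le4\kappa d+A .
\]
Lemma~\ref{lem:std}(iii) and $\log(1+\frac1{2\kappa})\ge\frac1{3\kappa}$ give $\KL(\tilde p_K\|p_*)\le\epsilon^2e^{-\Lambda/3}\le\epsilon^2/2$. So $\tilde p_K$ is within $\epsilon/2$ of $p_*$ in both metrics. Finally, $\alpha\sum_k\eta_k\le3\Lambda/2$, so the two batch sizes give $s\le\epsilon/2$ and $s\le\epsilon^2/2$ respectively. The triangle inequality finishes the proof.
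\end{proof}

\subsection{Arbitrary Outer Loops in Total Variation}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
Let $C_0\ge2$ be the constant in the condition on $d$, and take $\Gamma=\sigma^2T$. Since $D\ge d/2$,
\begin{equation}\label{eq:dim}
\Gamma/D\le\epsilon,\qquad \Gamma^2/D\le2\sigma^2/(C_0\epsilon).
\end{equation}
The other constants in this proof do not depend on $C_0$. Draw the ratios $\zeta_i/\sigma$ independently from the density $\rho(z)\propto z^4(1-z)^4$ on $(0,1)$. Expectations now include $\zeta$, and it suffices to bound this average of $N$.

\paragraph{Concentration of $m$.}
Put $\theta=\vartheta(\sigma/2)\in[\sigma/6,\sigma/2]$ and $\Delta=\min\{|m-\theta|,1\}$. We have $\E(\vartheta(\bar\zeta)-\theta)^2\le9\sigma^2/n\le9\epsilon$. Lemma~\ref{lem:conc} therefore gives
\begin{equation}\label{eq:delta}
\E\Delta^2\le C\epsilon .
\end{equation}

\paragraph{An information identity.}
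Let $s(z)=-(z\rho(z))'/\rho(z)=4z/(1-z)-5$. Under $\rho$ it has mean $0$ and variance $15$. Put $Y=\sum_{i\in\mathcal I}s(\zeta_i/\sigma)$. When a call uses some indices for the first time, their values $\zeta_i$ still have the product prior, conditionally on the earlier transcript and the values used earlier. So $Y$ is a sum of martingale differences, and $\E Y^2=15\,\E N$.

Let $\mathcal E=\sum_{i\in\mathcal I}\zeta_i\,\partial/\partial\zeta_i$. By homogeneity, $\mathcal E\log\mathcal L=Q-E$. Integrate by parts in $\zeta$ with $\omega$, and hence $\mathcal I$, fixed. There are no boundary terms, and we get
\[
\E[\mathcal EF]=\E[(Y-Q+E)F].
\]
On the other hand, Eq.~\eqref{eq:ibp} with $u=B/D$ gives
\[
\E[\partial_{B/D}F]=\E[(Q-\|P\|^2/D)F]=\E[(Q-E-\Xi/D)F].
\]
The oracle noise $Q-E$ cancels in the sum. With $\mathcal D=\mathcal E+\partial_{B/D}$, we obtain
\begin{equation}\label{eq:info}
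\E[\mathcal DF]=\E[(Y-\Xi/D)F].
\end{equation}

\paragraph{Choice of the test function.}
Take $F=\chi(m-\theta)$, where $\chi(x)=\int_0^x\max\{1-|z|,0\}\,dz$. Then $|F|\le\Delta$ and $\mathcal DF=(1-\Delta)\,\mathcal Dm$. From $\mathcal Em=m$, $\partial_BQ=\|P\|^2$ and $\partial_BU=Dm$, we get
\[
\mathcal Dm=m-\frac{Qm}D-\frac{\|P\|^2U}{D^2}.
\]
For the main term, $(1-\Delta)m\ge\theta-(\theta+1)\Delta$. On the event $\Delta<1$ we have $|m|\le2\sigma$ and $|U|\le|S|+2\sigma$, because $\sigma\ge1$. Lemma~\ref{lem:mom} gives $\E|Q|\le2\Gamma$, $\E S^2\le3$ and $(\E\|P\|^4)^{1/2}\le6D\Gamma$. Together with Eqs.~\eqref{eq:dim} and~\eqref{eq:delta}, this yields
\[
\E[\mathcal DF]\ \ge\ \theta-C\sigma\sqrt\epsilon-C\sigma\Gamma/D\ \ge\ \sigma/7
\]
for small enough $\epsilon$. Cauchy--Schwarz in Eq.~\eqref{eq:info} now gives
\[
\frac{\sigma^2}{49}\le\E\Delta^2\cdot\Big(30\,\E N+\frac{36\Gamma^2}D\Big)\le C\epsilon\,\E N+\frac{C\sigma^2}{C_0}.
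\]
For large $C_0$ the last term is at most $\sigma^2/98$. Hence $\E N\ge c\sigma^2/\epsilon$.
\end{proof}

\subsection{Arbitrary Outer Loops in Hellinger Distance}

\begin{proof}[Proof of Theorem~\ref{thm:hel}]
Suppose that the Hellinger error is at most $\epsilon$ on every instance of the form \eqref{eq:fam}. Set
\[
N_0=\frac{c_0A}{\epsilon^2\log(1/\epsilon)},\qquad \lambda=C_1\sqrt{\log(1/\epsilon)},\qquad M=8\lambda N_0,\qquad\gamma=\frac A{4M},
\]
and suppose that $N\le N_0$ always. We choose $C_1$ large first and then $c_0$ small, so that in particular $M\le A\epsilon^{-2}$. Take $\Gamma=TA^2\epsilon^{-4}$. By the condition on $d$, the error terms in Lemmas~\ref{lem:dec} and~\ref{lem:lin} are at most $\epsilon^2/2$.

\paragraph{The weights have a large sum.}
Take $\zeta=(1,\dots,1)$, on which the TV error is at most $\sqrt2\epsilon$. Apply Lemma~\ref{lem:conc}, and then Lemma~\ref{lem:lin} with $\psi(x)=\min\{|x-\vartheta(1)|,1\}$. This gives $\E_0\psi(\sum_ir_i)\le C\sqrt\epsilon$. Since $\vartheta(1)\ge1/3$, for small $\epsilon$ we have
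\begin{equation}\label{eq:sum}
\PP_0\Big(\sum_ir_i\ge1/4\Big)\ge1/2 .
\end{equation}

\paragraph{A prior with truncated Cauchy tails.}
Now draw independent symmetric $\zeta_i\in[-M,M]$ with $\PP(|\zeta_i|\ge x)=\min\{1,\gamma/x\}$ for $0<x\le M$. Then $\E\zeta_i^2\le2\gamma M=A/2$. Since $n\ge A\epsilon^{-4}$ and $c_0$ is small, the Chernoff and Chebyshev inequalities give
\[
\PP\Big(\frac1n\sum_i\zeta_i^2>A\Big)\le e^{-nA/(6M^2)}\le\epsilon^2,\qquad
\PP(|\bar\zeta|>1)\le A/n\le\epsilon^2 .
\]
Outside these two events, [A3] and [A4] hold.

Fix such a $\zeta$. An exact sample $X$ has $|U|\le|\ip Xv|\sqrt D/\|X^\perp\|$, and $\PP(\|X^\perp\|^2\le D/4)\le4/D$. So for large $C_1$, the target gives the event $\{|U|\ge\lambda-5\}$ probability at most $\epsilon^2$. By Lemma~\ref{lem:std}(iv), the sampler gives it probability at most $(1+\sqrt2)^2\epsilon^2\le6\epsilon^2$. Averaging over all $\zeta$,
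\begin{equation}\label{eq:upper}
\PP(|U|\ge\lambda-5)\le8\epsilon^2 .
\end{equation}

\paragraph{The output has heavier tails.}
Fix $r$ with at most $N_0$ nonzero entries and $\sum_ir_i\ge1/4$. The entries with $|r_i|\ge1/(8N_0)$ have total absolute value at least $1/8$, and each satisfies $\lambda/|r_i|\le M$. Hence
\[
\sum_i\PP(|r_i\zeta_i|\ge\lambda)\ \ge\ q:=\min\Big\{1,\frac\gamma{8\lambda}\Big\}=\min\Big\{1,\frac{\epsilon^2}{256c_0C_1^2}\Big\}.
\]
By independence, $\max_i|r_i\zeta_i|\ge\lambda$ with probability at least $q/2$. For at least one of the two signs of the largest term, the whole sum is at least as large in absolute value as that term. So $\PP(|\ip r\zeta|\ge\lambda)\ge q/4$.

Choose $\psi$ as in Lemma~\ref{lem:dec}, equal to $0$ for $|x|\le\lambda-2$ and to $1$ for $|x|\ge\lambda$. The law of $r$ under $\PP_0$ does not depend on $\zeta$, so Eq.~\eqref{eq:sum} gives $\E_\zeta\E_0\psi(\ip r\zeta)\ge q/8$. Apply Lemma~\ref{lem:lin} and Eq.~\eqref{eq:tail} for each $\zeta$ and average. We get
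\[
\PP(|U|\ge\lambda-5)\ \ge\ \E\big[\psi(m)\mathbf 1\{|S|<3\}\big]\ \ge\ q/16-\epsilon^2 .
\]
For small $c_0$ and $\epsilon$ we have $q>144\epsilon^2$, which contradicts Eq.~\eqref{eq:upper}.
\end{proof}

\subsection{Fresh Mini-Batches}

\begin{proof}[Proof of Theorem~\ref{thm:fresh}]
This proof does not use the notation of Appendix~\ref{app:not}. Rescale so that $L=1$. Then $\alpha=1/\kappa$, $\sigma^2=A/\kappa$ and $\eta_k\le1/2$. We work in dimension one. For larger $d$, add $\frac12\sum_{j\ge2}x_j^2$ to every component; the assumptions are preserved and the first coordinate evolves on its own. By reflection, assume $\PP(x_0\ge0)\ge1/2$.

Let $q=256\epsilon$ in the TV case and $q=256\epsilon^2$ in the Hellinger case, so $q\le1$. Suppose that the sampler is accurate on every instance and that $W\le c_1\kappa A/(q\ell^8)$ for a small constant $c_1$.

\paragraph{The run is long.}
Consider the two noiseless instances $f_i=\alpha x^2/2\mp\sqrt\alpha\,x$. Their targets are at TV distance more than $0.68$. Their RGOs at a common input have KL divergence at most $2\alpha\eta_k$, so their outputs are at TV distance at most $(\alpha\sum_k\eta_k)^{1/2}$. Accuracy forces $\sum_k\eta_k\ge\kappa/4$.

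\paragraph{A potential with a trap.}
Let $\beta(z)=\cos^2(\pi z/2)\mathbf 1\{|z|\le1\}$, and define
\[
V(x)=\frac{x^2}{2\ell^2}-h\,\beta\Big(\frac{|x|-J}a\Big),\qquad h=\log\frac\kappa{\ell^2},\quad J=10\ell^{3/2},\quad a=4\sqrt\ell .
\]
Since $0\le h\le\ell$, the second term has a $\frac12$-Lipschitz derivative, and $V'$ is $1$-Lipschitz. By Lemma~\ref{lem:std}(i) and (ii), every linear tilt of $\nu\propto e^{-V}$ satisfies LSI with constant $\ell^{-2}e^{-h}=\alpha$. Put $t=e^{h-51}/8$. The condition on $\kappa$ gives $160\ell^3\le t<\kappa/4$.

Let $\phi$ equal $0$ to the left of $J-a-1$, equal $1$ to the right of $J-a$, and be linear in between. Note that $\phi\le\mathbf 1_{[J/2,\infty)}$. We claim:
\begin{equation}\label{eq:trap}
\text{from any $x\ge J$, proximal steps for $V$ of total length at most $t$ end with $\E\phi\ge1/2$.}
\end{equation}
Let $X\sim\nu$ and $Y\sim\mathcal N(X,\eta)$. One proximal step acts on $L^2(\nu)$ by $\mathsf P_\eta\phi=\E[\E[\phi(X)\mid Y]\mid X]$. This operator is self-adjoint with $0\preceq\mathsf P_\eta\preceq I$. The Poincar\'e inequality for the RGO gives
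\[
\ip\phi{(I-\mathsf P_\eta)\phi}=\E\,\mathrm{Var}(\phi(X)\mid Y)\le2\eta\,\nu([J-a-1,J-a]).
\]
Let $u(x)$ be the final value of $\E\phi$ from the starting point $x$. In one dimension the RGO has monotone likelihood ratio in $y$, so $u$ is nondecreasing. Lemma~\ref{lem:prod} therefore gives
\[
(1-u(J))^2\,\nu([J-1,J])\le\|\phi-u\|_{L^2(\nu)}^2\le2t\,\nu([J-a-1,J-a]).
\]
The quadratic part of $V$ varies by at most $J(a+1)/\ell^2\le50$ on $[J-a-1,J]$, and the well has depth at least $h-1/4$ on $[J-1,J]$. So $\nu([J-a-1,J-a])\le e^{51-h}\nu([J-1,J])$. Thus $(1-u(J))^2\le1/4$, which proves Eq.~\eqref{eq:trap}.

\paragraph{Outliers adapted to the schedule.}
Let $\mathcal K$ be the longest final segment of iterations whose step sizes sum to at most $t$. This sum is at least $t-1/2\ge t/2$. For $\rho>0$, let
\[
\mathcal K_\rho=\{k\in\mathcal K:\eta_k/b_k\ge\rho\},\qquad B_\rho=\sum_{k\in\mathcal K_\rho}b_k\le W .
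\]
Then $\int_0^{1/2}B_\rho\,d\rho=\sum_{k\in\mathcal K}\eta_k\ge t/2$, and the range $\rho\le t/(4W)$ contributes at most $t/4$. Since $\log(2W/t)\le\ell$, we can fix $\rho$ with
\[
\rho\ge\frac t{4W}\qquad\text{and}\qquad\rho B_\rho\ge\frac t{4\ell}.
\]
Put $M=2J/\rho$. Let $\lceil nq/B_\rho\rceil$ components, called outliers, equal $V(x)-Mx$, and let the others equal $V$. Since $nq\ge W$, the fraction $p$ of outliers lies in $[q/B_\rho,\,2q/B_\rho]$. The gradient variance is at most
\[
M^2p\le\frac{8J^2q}{\rho^2B_\rho}\le\frac{128J^2\ell\,qW}{t^2}\le\frac{C\ell^8qW}{\kappa^2}\le\sigma^2
\]
for small $c_1$. The average potential is $f=V-\tau x$, where $\tau=Mp\le\sigma$. So [A1]--[A4] hold. Moreover, $\tau\le4Jq/(\rho B_\rho)\le160\ell^{5/2}/t\le\ell^{-1/2}$. The density $p_*$ is at most $e^h$ times that of $\mathcal N(\tau\ell^2,\ell^2)$, and hence
\begin{equation}\label{eq:mass}
p_*([J/2,\infty))\le e^{h-8\ell}\le\epsilon^2 .
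\end{equation}

\paragraph{The sampler falls into the trap.}
The batches are independent. So with probability at least $1-e^{-pB_\rho}\ge q/2$, some $k\in\mathcal K_\rho$ has an outlier in its batch. Condition on such a sequence of batches and fix this $k$.

Each mini-batch RGO equals the RGO of $V$ with its input shifted to the right. At iteration $k$ the shift is at least $\eta_kM/b_k\ge2J$. By monotonicity, $\E\phi(x_K)$ can only decrease if we set this shift to $2J$, remove all other shifts, and replace a starting point $x_0\ge0$ by $0$. For the modified chain:
\begin{itemize}[nosep,leftmargin=*]
\item $y_k\ge0$ with probability $1/2$, because $V$ is even.
\item Given this, $x_{k+1}\ge J$ with probability at least $1/2$. Indeed, the RGO at input $2J$ has mode $2J/(1+\eta_k\ell^{-2})\ge3J/2$, and its mean squared distance from the mode is at most $1$.
\item Given this, $\E\phi(x_K)\ge1/2$ by Eq.~\eqref{eq:trap}.
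\end{itemize}
Including the factor $\PP(x_0\ge0)\ge1/2$, we obtain $p_K([J/2,\infty))\ge q/32$. Compare this with Eq.~\eqref{eq:mass}. In the first case $\TV(p_K,p_*)\ge8\epsilon-\epsilon^2>\epsilon$. In the second, $\HH(p_K,p_*)\ge(\sqrt8-1)\epsilon/\sqrt2>\epsilon$. Both contradict accuracy.
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}[known facts]\label{lem:std}
\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item \textup{(See \cite{bgl}.)} If $V$ is $\lambda$-strongly convex on $\R^d$, then $\nu\propto e^{-V}$ satisfies LSI with constant $\lambda$, and $\mathrm{Var}_\nu(\phi)\le\lambda^{-1}\E_\nu\|\nabla\phi\|^2$. Its mean squared distance from the mode is at most $d/\lambda$.
\item \textup{(Holley--Stroock; see \cite{bgl}.)} Adding a function of oscillation $h$ to the potential reduces the LSI constant by at most a factor $e^h$.
\item \textup{(\cite[Theorem 3]{ccsw}.)} Under \textup{[A2]}, the full-batch proximal sampler with step size $\eta$ satisfies $\KL(\tilde p_K\|p_*)\le(1+\alpha\eta)^{-2K}\KL(p_0\|p_*)$.
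\item We have $\max\{\TV,\HH\}\le\sqrt{\KL/2}$ and $\TV\le\sqrt2\,\HH$. For every event $\mathcal B$, $|\sqrt{p(\mathcal B)}-\sqrt{q(\mathcal B)}|\le\sqrt2\,\HH(p,q)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:prod}
Let $\mathsf P_1,\dots,\mathsf P_j$ be self-adjoint operators on a Hilbert space with $0\preceq\mathsf P_i\preceq I$. Then
\[
\|\phi-\mathsf P_1\cdots\mathsf P_j\phi\|^2\le\sum_i\ip\phi{(I-\mathsf P_i)\phi}.
\]
\end{lemma}
\begin{proof}
Let $\xi=\phi-\mathsf P_2\cdots\mathsf P_j\phi$. The vector on the left is $(I-\mathsf P_1)\phi+\mathsf P_1\xi$. The row operator $\big[(I-\mathsf P_1)^{1/2},\ \mathsf P_1^{1/2}\big]$ has norm one, so the squared norm of this vector is at most
\[
\ip\phi{(I-\mathsf P_1)\phi}+\ip\xi{\mathsf P_1\xi}\le\ip\phi{(I-\mathsf P_1)\phi}+\|\xi\|^2 .
\]
The claim follows by induction on $j$.
\end{proof}

\end{document}
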